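\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\LLo}{\overline{\mathscr{L}}}
\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\Xe}{\mathscr{X}}
\newcommand{\Mr}{\mathscr{M}_r}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polar}{polar}

\title{Multiplicative error bounds and mode convergence for\\ Dynamically Orthogonal Runge-Kutta schemes\\ with nearly tangent dynamics}
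\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct explicit Dynamically Orthogonal Runge-Kutta (DORK) schemes of any order $k$ whose time-discretization error is multiplicative instead of additive. Consider an $m\times n$ matrix differential equation and a rank $r<\min(m,n)$. Suppose that, near the solution, the right-hand side has $k+1$ bounded derivatives and its component normal to the rank-$r$ manifold is at most $\eps$. If $\eps$, the initial error $\delta$, and the step $\dt$ are small, we prove that the solution at time $t_i$ equals $G_iX_iH_i+R_i$. Here $X_i$ is the computed matrix, $G_i$ and $H_i$ are within $\BigO(\dt^k)$ of the identity, and $R_i=\BigO(\delta+\eps)$. The constants and thresholds depend on $r$, the final time, the scheme, and the smoothness assumption, but not on $m$, $n$, or small singular values. Every singular value $\sigma_j$ is therefore computed with error $\BigO(\dt^k\sigma_j+\delta+\eps)$, where earlier robust bounds give $\BigO(\dt^k+\delta+\eps)$. For exact initial factors, and $\eps$ small compared with the least singular value $\smin$ of the dynamically orthogonal solution, the modes themselves have error $\BigO(\dt^k+\eps/\smin)$. The schemes keep the norm stability of earlier DORK schemes and, with a fixed speed limit, their modes move by $\BigO(\dt)$ per step. A linear example shows that no such relative bound holds for a scheme that reduces to an explicit Runge-Kutta method when there is nothing to truncate.
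\end{abstract}

\noindent\textbf{Key words.} Dynamical low-rank approximation, DO equations, matrix differential equations, small singular values, relative accuracy, mode continuity

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 65L06, 65L20, 65L70, 15A23

\section{Introduction}\label{sec:intro}

Large simulations often evolve a matrix that is too expensive to store but is close to a matrix of low rank. Consider
\begin{equation}\label{eq:full}
\dot\Xf=\LL(\Xf,t),\qquad \Xf(t)\in\mathbb{R}^{m\times n},\quad 0\le t\le T.
\end{equation}
The dynamical low-rank approximation \cite{KL} replaces $\Xf$ by a curve $X$ on the manifold $\Mr$ of rank-$r$ matrices that solves
\begin{equation}\label{eq:dlra}
\dot X=\PP_X\LL(X,t),
\end{equation}
where $\PP_X$ is the tangent projection (Table \ref{tab:notation} collects our notation). Write $X=UZ^T$ with orthonormal modes $U$, and impose the dynamically orthogonal (DO) condition $U^T\dot U=0$ \cite{SL}. Then \eqref{eq:dlra} becomes
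\begin{equation}\label{eq:DO}
\dot U=(I-UU^T)\LL(UZ^T,t)Z(Z^TZ)^{-1},\qquad \dot Z=\LL(UZ^T,t)^TU.
\end{equation}
In uncertainty quantification the factors are outputs in their own right: $U$ contains the patterns of variability, and the singular values of $Z$ are their amplitudes. One would like all of them to be accurate, including the weak ones. The obstacle is the inverse in \eqref{eq:DO}.

The Dynamically Orthogonal Runge-Kutta (DORK) schemes of Charous and Lermusiaux \cite{CL23,CL} form an update $X_i+\dt\LLo$ and retract it to $\Mr$. The so-DORK and gd-DORK schemes of \cite{CL} are stable in the sense that $\|X_{i+1}\|\le\|X_i+\dt\LLo\|$. The convergence result \cite[Lemma 5.2]{CL} states that gd-DORK has order $k$ from a close enough starting point. In general this requires each step to be shorter than the smallest retained singular value. The same paper describes a tradeoff for ill-conditioned problems: a pseudoinverse keeps the modes continuous but adds error, while an inverse-free retraction gives up mode continuity.

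A parallel line of work removes the step restriction when the normal component of $\LL$ is at most $\eps$. It yields \emph{robust} bounds
\begin{equation}\label{eq:robust}
\|X_i-\Xf(t_i)\|\le C(\delta+\eps+\dt^k),
\end{equation}
where $\delta$ is the initial error and $C$ does not depend on small singular values. Kieri, Lubich, and Walach \cite{KLW} proved \eqref{eq:robust} with $k=1$ for the projector-splitting integrator \cite{LO}, whose Strang variant does not attain $k=2$ in general \cite{Z1}. Higher orders are reached by projected Runge-Kutta methods \cite{KV} and by augmented basis-update and Galerkin (BUG) methods \cite{CEKL,NR,HKS}, in some cases with a separate truncation term. The closest results to ours are those of Zhang and Hu \cite{ZH} and Zhang \cite{Z2}. They obtain \eqref{eq:robust} with all stages of rank at most $r$, for tableaux that satisfy additional stage conditions, and give such tableaux for $k\le4$.

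All of these bounds are absolute. Even when $\delta=\eps=0$, they do not resolve a singular value below $\dt^k$, or its mode. This limitation is real. We will see that the Runge-Kutta schemes of \cite{CL,KV,NR,ZH,Z2} can have unbounded relative error in a retained singular value, and that the truncated singular value decomposition (SVD) can discard a true mode in one step.

\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\hline
$\Xf$, $X=UZ^T$ & Solutions of \eqref{eq:full} and of \eqref{eq:DO}\\
$\Xe$ & Reference solution, either $\Xf$ or $X$\\
$X_i=U_iZ_i^T$ & Numerical solution at $t_i=i\dt$, with $U_i^TU_i=I_r$ and $Z_i\in\mathbb{R}^{n\times r}$\\
$\|\cdot\|$, $\|\cdot\|_2$, $|\cdot|$ & Frobenius, spectral, and Euclidean norms\\
$Y^\dagger$, $\ran Y$ & Pseudoinverse and column space of $Y$\\
$E$ is tangent at $Y$ & $E=YE_1+E_2Y$ for some matrices $E_1,E_2$\\
$\PP_Y^\perp E$, $\PP_YE$ & Normal part $(I-YY^\dagger)E(I-Y^\dagger Y)$ and tangent part $E-\PP_Y^\perp E$\\
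$\Pi_r$ & Rank-$r$ truncated SVD\\
$\polar(B)$ & $B(B^TB)^{-1/2}$, the closest matrix to $B$ with orthonormal columns\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

In this paper, we replace \eqref{eq:robust} by a multiplicative estimate. In section \ref{sec:coord}, we introduce coordinates graded by the singular values. In them, \eqref{eq:dlra} is a uniformly smooth system up to a perturbation that moves the matrix at speed $\BigO(\eps)$. In section \ref{sec:schemes}, we derive the \emph{graded DORK} (gr-DORK) schemes, show that they are stable and mode continuous, and prove our main result, Theorem \ref{thm:main}:
\[
\Xf(t_i)=G_iX_iH_i+R_i,\qquad \|G_i-I\|_2+\|H_i-I\|_2\le C\dt^k,\qquad \|R_i\|\le C(\delta+\eps).
\]
It holds for $r<\min(m,n)$ and small $\dt$, $\delta$, and $\eps$, provided that $\LL$ has $k+1$ bounded derivatives and normal component at most $\eps$ in a fixed neighborhood of the solution. This smoothness requirement is stronger than that of \cite{ZH,Z2}, which ask for $k$ time derivatives of $\LL$ along local solutions. In return, we obtain \eqref{eq:robust} together with relative accuracy for all singular values above the level $\delta+\eps$. Theorem \ref{thm:modes} then shows that, from exact initial factors, the modes converge to those of \eqref{eq:DO} with order $k$, up to a term $\eps/\smin$ that is assumed small. When $\eps=0$, no lower bound on the singular values is needed. Section \ref{sec:examples} contains the examples, and section \ref{sec:conc} concludes.

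Several ingredients come from earlier work. Runge-Kutta methods in local coordinates and on group orbits are classical \cite{MK,HLW}, and other charts have been used for \eqref{eq:dlra} in \cite{BFN}. Graded triangular factorizations and multiplicative perturbation theory are the standard routes to relative accuracy in numerical linear algebra \cite{Stewart,Demmel,EI,Li}. Zhang and Hu \cite[Lemma 3.2]{ZH} showed that a small normal component at all ranks up to $r$ keeps the flow near a matrix whose row space turns at bounded speed. Our Lemma \ref{lem:split} is a mode-by-mode, high-order counterpart of that observation.

Throughout, $1\le r<\min(m,n)$ and arithmetic is exact. We fix an explicit $s$-stage tableau $(a_{lp},b_l,c_l)$ of classical order $k\ge1$ with $c_l=\sum_pa_{lp}\in[0,1]$, and we set $\alpha=\max\{\sum_l|b_l|,\ \max_l\sum_p|a_{lp}|\}$. The letter $C$ and the symbol $\BigO$ stand for constants that depend only on $r$, $T$, the tableau, and the numbers $M$ and $\rho$ of section \ref{sec:coordAnalysis}. The phrase ``small $\dt$'' refers to a threshold with the same dependence.

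\section{Graded coordinates}\label{sec:coord}

\subsection{Derivation}
Fix a base point $X_i$ of rank $q$, $1\le q\le r$, with SVD
\[
X_i=\sum_{j=1}^q\sigma_j\bar u_j\bar v_j^T,\qquad \sigma_1\ge\dots\ge\sigma_q>0 .
\]
For $0\le j\le q$, let $\pi_j=I-\sum_{l\le j}\bar u_l\bar u_l^T$ and $\pi_j'=I-\sum_{l\le j}\bar v_l\bar v_l^T$. We allow each mode to tilt only toward weaker modes and toward the orthogonal complement. The coordinates are $\xi=(\xi_1,\dots,\xi_q)$ with $\xi_j=(\phi_j,\psi_j)\in\ran\pi_j\times\ran\pi'_{j-1}$, and we define
\begin{equation}\label{eq:chart}
\begin{gathered}
P(\xi)=I+\sum_j\phi_j\bar u_j^T,\qquad Q(\xi)=I+\sum_j\psi_j\bar v_j^T,\\
Y(\xi)=PX_iQ^T=\sum_{j=1}^q\sigma_j(\bar u_j+\phi_j)(\bar v_j+\psi_j)^T.
\end{gathered}
\end{equation}
In orthonormal bases that extend the singular vectors, $P$ and $Q$ are lower triangular. We write $Y_j(\xi)$ for the sum of the first $j-1$ terms of $Y(\xi)$, so that $Y_1=0$ and $Y_{q+1}=Y$.

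We use two norms,
\[
|\xi|_\infty=\max_j|\xi_j|,\qquad |\xi|_\sigma=\max_j\sigma_j|\xi_j| ,
\]
and consider only coordinates with $|\xi|_\infty\le1/(2\sqrt r)$. Then $\|P-I\|$ and $\|Q-I\|$ are at most $\sqrt r|\xi|_\infty\le1/2$. The first norm controls multiplicative changes. With $P'=P(\xi')$ and $Q'=Q(\xi')$,
\begin{equation}\label{eq:mult}
\begin{gathered}
Y(\xi')=(P'P^{-1})\,Y(\xi)\,(Q'Q^{-1})^T,\\
\|P'P^{-1}-I\|_2+\|Q'Q^{-1}-I\|_2\le4\sqrt r\,|\xi'-\xi|_\infty .
\end{gathered}
\end{equation}
The second norm controls additive changes. The vectors in \eqref{eq:chart} have length at most $3/2$, and $\|P\|_2,\|Q\|_2\le3/2$, so
\begin{equation}\label{eq:add}
\begin{gathered}
\|Y_j(\xi')-Y_j(\xi)\|\le3r|\xi'-\xi|_\sigma,\qquad \|DY(\xi)[\eta]\|\le3r|\eta|_\sigma,\\
\|Y(\xi)-Y_j(\xi)\|\le3\sqrt r\,\sigma_j\quad(j\le q).
\end{gathered}
\end{equation}

To express a velocity $E$ in these coordinates, we read off the $j$th column and row of $W=P^{-1}EQ^{-T}$, starting from the diagonal:
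\begin{equation}\label{eq:hook}
\KK_j(\xi)[E]=\bigl(P\pi_jW\bar v_j,\ Q\pi'_{j-1}W^T\bar u_j\bigr).
\end{equation}

\begin{lemma}\label{lem:chart}
The linear maps $\KK_j(\xi)$ have the following properties.
\begin{enumerate}
\item[(i)] $\KK_j(\xi)$ takes values in $\ran\pi_j\times\ran\pi'_{j-1}$ and depends only on $\xi_1,\dots,\xi_j$. Its derivatives of orders $0,\dots,k$ with respect to $\xi$, measured in $|\cdot|_\infty$, are bounded by $C$.
\item[(ii)] If $E$ is tangent at $Y(\xi)$ and $\eta_j=\sigma_j^{-1}\KK_j(\xi)[E]$ for all $j$, then $DY(\xi)[\eta]=E$.
\item[(iii)] If $E$ is tangent at $Y_j(\xi)$, then $\KK_j(\xi)[E]=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By triangularity, $P$ maps $\ran\pi_j$ onto itself and $Q$ maps $\ran\pi'_{j-1}$ onto itself. This gives the range in (i). Next,
\[
\KK_j(\xi)[E]=\bigl((P\pi_jP^{-1})E(Q^{-T}\bar v_j),\ (Q\pi'_{j-1}Q^{-1})E^T(P^{-T}\bar u_j)\bigr).
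\]
The matrix $P\pi_jP^{-1}$ projects onto $\ran\pi_j$ along the span of $\bar u_l+\phi_l$, $l\le j$, and $Q\pi'_{j-1}Q^{-1}$ is described in the same way. The vectors $P^{-T}\bar u_j$ and $Q^{-T}\bar v_j$ are $j$th rows of inverses of lower triangular matrices, so they are determined by the first $j$ columns of those matrices. Thus only $\xi_1,\dots,\xi_j$ enter. The derivative bounds hold because $P$ and $Q$ are affine in $\xi$ and have inverses of spectral norm at most $2$.

From \eqref{eq:chart}, $\pi_{j-1}P^{-1}Y_j=0$ and $Y_jQ^{-T}\pi'_{j-1}=0$ for $1\le j\le q+1$. Hence $\pi_{j-1}W\pi'_{j-1}=0$ whenever $E$ is tangent at $Y_j$. Since \eqref{eq:hook} depends only on this block of $W$, (iii) follows. Finally, for $\eta$ as in (ii),
\[
DY(\xi)[\eta]=P\sum_{j=1}^q\bigl(\pi_jW\bar v_j\bar v_j^T+\bar u_j\bar u_j^TW\pi'_{j-1}\bigr)Q^T=P\,(W-\pi_qW\pi_q')\,Q^T .
\]
Here $\pi_qW\pi'_q=0$ because $E$ is tangent at $Y_{q+1}=Y$, which proves (ii).
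\end{proof}

In these coordinates, \eqref{eq:dlra} therefore reads
\begin{equation}\label{eq:f}
\dot\xi_j=f_j(\xi,t)\equiv\sigma_j^{-1}\KK_j(\xi)\bigl[\PP_Y\LL(Y,t)\bigr],\qquad Y=Y(\xi).
\end{equation}
We still divide by $\sigma_j$. However, we show next that the numerator is $\BigO(\sigma_j+\eps)$.

\subsection{Analysis}\label{sec:coordAnalysis}
Let $\Xe$ be a solution on $[0,T]$ of either \eqref{eq:full} or \eqref{eq:dlra}. We assume that there are numbers $0<\rho\le1\le M$ and $\eps\ge0$ such that the following hold on the tube $\{(Y,t):0\le t\le T,\ \|Y-\Xe(t)\|<\rho\}$.
\begin{enumerate}
\item[(A1)] $\LL$ is $C^{k+1}$ in $(Y,t)$, its derivatives of orders $0,\dots,k+1$ are bounded by $M$ in the norms induced by $\|\cdot\|$, and $\|\Xe(t)\|\le M$.
\item[(A2)] $\|\PP_Y^\perp\LL(Y,t)\|\le\eps$ whenever $Y$ has rank $r$.
\end{enumerate}
Condition (A2) is the usual one from \cite{KLW}. It holds with $\eps=0$ for every field of the form $A(Y,t)Y+YB(Y,t)$, and with $\eps$ equal to the size of any perturbation added to such a field. For either choice of reference solution,
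\begin{equation}\label{eq:ref}
\|\dot\Xe\|\le M,\qquad \|\dot\Xe-\LL(\Xe,t)\|\le\eps .
\end{equation}
We first observe that (A2) passes to lower ranks.

\begin{lemma}\label{lem:lower}
Under (A1) and (A2), $\|\PP_Y^\perp\LL(Y,t)\|\le(r+1)\eps$ at every point of the tube with $\operatorname{rank}Y\le r$.
\end{lemma}
\begin{proof}
Let $Y$ have rank $d<r$. Choose orthonormal bases of the complements of its column and row spaces, and let $N$ be the $(m-d)\times(n-d)$ matrix of $\PP_Y^\perp\LL(Y,t)$ in these bases. Select $r-d$ vectors from each basis as the columns of $U'$ and $V'$. For small $\tau>0$, the matrix $Y+\tau U'V'^T$ has rank $r$ and lies in the tube. Applying (A2) and letting $\tau\to0$ shows that $N$ has norm at most $\eps$ once the selected rows and columns are deleted. We average the square of this inequality over all selections. Each entry survives with frequency
\[
\frac{m-r}{m-d}\cdot\frac{n-r}{n-d}\ge\frac{m-r}{m}\cdot\frac{n-r}{n}\ge\frac1{(r+1)^2},
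\]
so $\|N\|\le(r+1)\eps$.
\end{proof}

Lemmas \ref{lem:chart}(iii) and \ref{lem:lower} show that $\KK_j(\xi)[\LL(Y_j,t)]=\BigO(\eps)$ when $Y_j$ lies in the tube. We may therefore subtract this term from the numerator in \eqref{eq:f}. What remains is essentially a difference quotient of $\LL$, and it is smooth however small $\sigma_j$ is.

To make this precise, suppose that $\|X_i\|\le2M$, and set
\[
\BB=\{Y:\|Y-X_i\|\le\rho/2\},\qquad
\DD=\Bigl\{\xi:|\xi|_\infty\le\frac1{2\sqrt r},\ |\xi|_\sigma\le\frac{\rho}{12r}\Bigr\},\qquad
\sigma_*=\frac{\rho}{12\sqrt r}.
\]
The set $\DD$ is convex. It contains a $|\cdot|_\infty$-ball of radius $1/C$ about $0$, because $|\xi|_\sigma\le2M|\xi|_\infty$. For $\xi\in\DD$, \eqref{eq:add} gives $Y(\xi)\in\BB$, and also $Y_j(\xi)\in\BB$ when $\sigma_j\le\sigma_*$. For a $C^{k+1}$ field $F$ on $\BB\times[t_i,t_{i+1}]$, we define
\begin{equation}\label{eq:g}
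g_j^F(\xi,t)=\sigma_j^{-1}\KK_j(\xi)[F_j(\xi,t)],\qquad
F_j=\begin{cases}F(Y,t)-F(Y_j,t),&\sigma_j\le\sigma_*,\\ F(Y,t),&\sigma_j>\sigma_*.\end{cases}
\end{equation}
The field $g^F$ is linear in $F$ and is used only in the analysis. Let $\|F\|_{\rm L}=\sup\|F\|+\sup\|D_YF\|$.

\begin{lemma}\label{lem:split}
On $\DD\times[t_i,t_{i+1}]$ the following hold.
\begin{enumerate}
\item[(i)] $|g^F|_\infty\le C\|F\|_{\rm L}$. The derivatives of $g^F$ in $(\xi,t)$ up to order $k$, measured in $|\cdot|_\infty$, are at most $C\|F\|_{C^{k+1}}$.
\item[(ii)] $|g^F(\xi,t)-g^F(\xi',t)|_\sigma\le C\|F\|_{\rm L}\,|\xi-\xi'|_\sigma$.
\item[(iii)] Suppose that $\|\PP_Y^\perp F(Y,t)\|\le\nu$ for all $Y\in\BB$ of rank at most $r$. If $E$ is tangent at $Y(\xi)$ and $\|E-F(Y(\xi),t)\|\le\nu$, then $\eta_j=\sigma_j^{-1}\KK_j(\xi)[E]$ satisfies $|\eta-g^F(\xi,t)|_\sigma\le C\nu$. Moreover,
\[
\|DY(\xi)[g^F(\xi,t)]-F(Y(\xi),t)\|\le C\nu .
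\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $\sigma_j\le\sigma_*$, then
\[
\frac{F_j}{\sigma_j}=\int_0^1D_YF\bigl(Y_j+\tau(Y-Y_j),t\bigr)\Bigl[\sum_{l\ge j}\frac{\sigma_l}{\sigma_j}(\bar u_l+\phi_l)(\bar v_l+\psi_l)^T\Bigr]\,d\tau .
\]
Since $\sigma_l/\sigma_j\le1$ and $\sigma_1\le2M$, the sum in brackets and the matrices $Y$ and $Y_j$ are quadratic polynomials in $\xi$ whose values and derivatives are bounded by $C$. If $\sigma_j>\sigma_*$, then $\sigma_j^{-1}\le C$. In both cases $\|F_j\|\le C\|F\|_{\rm L}\sigma_j$, and the derivatives of $F_j/\sigma_j$ up to order $k$ are at most $C\|F\|_{C^{k+1}}$. Together with Lemma \ref{lem:chart}(i), this proves (i).

For (ii), we write
\[
\sigma_j\bigl(g_j^F(\xi)-g_j^F(\xi')\bigr)=\bigl(\KK_j(\xi)-\KK_j(\xi')\bigr)[F_j(\xi)]+\KK_j(\xi')[F_j(\xi)-F_j(\xi')].
\]
Because $\KK_j$ involves only the first $j$ blocks, the first term is at most $C\|F\|_{\rm L}\sigma_j\max_{l\le j}|\xi_l-\xi_l'|$. This is at most $C\|F\|_{\rm L}|\xi-\xi'|_\sigma$, since $\sigma_j\le\sigma_l$ for $l\le j$. The second term obeys the same bound by \eqref{eq:add}.

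For (iii), $\sigma_j(\eta_j-g_j^F)$ equals $\KK_j[E-F(Y,t)]$, plus $\KK_j[F(Y_j,t)]$ if $\sigma_j\le\sigma_*$. By Lemma \ref{lem:chart}(iii), the latter term is $\KK_j[\PP_{Y_j}^\perp F(Y_j,t)]$. Both terms are $\BigO(\nu)$. For the last claim, take $E=\PP_YF(Y,t)$ and use Lemma \ref{lem:chart}(ii) and \eqref{eq:add}.
\end{proof}

\section{gr-DORK schemes}\label{sec:schemes}

\subsection{Derivation}
We apply the tableau to \eqref{eq:f}, recentering the coordinates at every step, with three additions.

First, a mode with $\sigma_j\ll\eps$ may be driven at speed $\eps/\sigma_j$, although it hardly affects the matrix. We therefore impose a speed limit $\kappa>0$ and replace $f_j$ by
\begin{equation}\label{eq:limit}
\hat f_j=\frac{\kappa}{\max(\kappa,|f_j|)}\,f_j .
\end{equation}
This is the Euclidean projection onto a ball, so it cannot increase the distance to any point of that ball. It requires no knowledge of $\eps$.

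Second, we restore the DO condition. A basis $U=P(\xi)U_iS$ with $S$ invertible satisfies $U^T\dot U=0$ exactly when
\begin{equation}\label{eq:gauge}
\dot S=\Gamma(\xi,\dot\xi)S,\qquad \Gamma(\xi,\eta)\equiv-(P(\xi)U_i)^\dagger\,(P(\eta)-I)\,U_i .
\end{equation}
We integrate this $r\times r$ equation along with $\xi$. We then orthonormalize by the smallest possible correction, as in \cite{LinL}.

Third, we obtain stability by a projection. In \cite{CL}, the coefficients are found by projecting $X_i+\dt\LLo$ onto the new modes. That would reintroduce an additive error, so we project only onto the line spanned by the new matrix. Algorithm \ref{alg:gr} gives the resulting step. If $X_i=0$, we leave the factors unchanged and set $\LLo=0$.

\begin{algorithm}[ht]
\caption{gr-DORK step}\label{alg:gr}
\begin{algorithmic}[1]
\REQUIRE $X_i=U_iZ_i^T$, $\dt$, and $\kappa$ with $8\sqrt r\,\alpha\kappa\dt\le1$
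\ENSURE $X_{i+1}=U_{i+1}Z_{i+1}^T$
\STATE Obtain the SVD of $X_i$ from that of $Z_i$, and set up \eqref{eq:chart}
\FOR{$l=1:s$}
\STATE $\xi^{(l)}=\dt\sum_{p<l}a_{lp}\eta^{(p)}$,\quad $S^{(l)}=I+\dt\sum_{p<l}a_{lp}\Gamma^{(p)}S^{(p)}$
\STATE $E^{(l)}=\PP_Y\LL(Y,t_i+c_l\dt)$ at $Y=Y(\xi^{(l)})$
\STATE $\eta^{(l)}=\hat f(\xi^{(l)},t_i+c_l\dt)$, computed from $E^{(l)}$;\quad $\Gamma^{(l)}=\Gamma(\xi^{(l)},\eta^{(l)})$
\ENDFOR
\STATE $\xi^+=\dt\sum_lb_l\eta^{(l)}$,\quad $S^+=I+\dt\sum_lb_l\Gamma^{(l)}S^{(l)}$,\quad $\LLo=\sum_lb_lE^{(l)}$
\STATE $\beta=\langle X_i+\dt\LLo,\,Y(\xi^+)\rangle/\|Y(\xi^+)\|^2$
\STATE $U_{i+1}=\polar(P(\xi^+)U_iS^+)$,\quad $Z_{i+1}=\beta\,Y(\xi^+)^TU_{i+1}$
\end{algorithmic}
\end{algorithm}

Each stage evaluates $\LL$ once, at a matrix of rank at most $r$, and uses the result only through products with at most $r$ vectors on each side. Since $P$ and $Q$ are low-rank updates of the identity, their inverses are applied by $q\times q$ triangular solves. For a fixed tableau, the remaining work is $\BigO((m+n)r^2)$ per step, with a constant that depends only on $s$.

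Stability and mode continuity require neither (A1) nor (A2).

\begin{lemma}\label{lem:stable}
Let $\theta=\sqrt r\,\alpha\kappa\dt\le1/8$. If $\LL$ is defined at the stages, then the step is well defined, $X_{i+1}=\beta Y(\xi^+)$ when $X_i\ne0$, and
\[
\|X_{i+1}\|\le\|X_i+\dt\LLo\|,\qquad \|U_{i+1}-U_i\|\le8\sqrt r\,\alpha\kappa\dt .
\]
\end{lemma}
\begin{proof}
The case $X_i=0$ is trivial. Otherwise, \eqref{eq:limit} gives $|\xi^{(l)}|_\infty,|\xi^+|_\infty\le\alpha\kappa\dt$. Hence $\|P-I\|,\|Q-I\|\le\theta$ at all these points, and $\|\Gamma^{(l)}\|\le2\sqrt r\kappa$. By induction over the stages, $\|S^{(l)}\|_2\le4/3$ and $\|S^{(l)}-I\|\le8\theta/3\le1/3$, and the same holds for $S^+$.

It follows that $B=P(\xi^+)U_iS^+$ has full column rank, and its range contains that of $Y(\xi^+)\neq0$. Thus $X_{i+1}=\beta Y(\xi^+)$. This is an orthogonal projection of $X_i+\dt\LLo$, which gives the first inequality. For the second, $\|B-U_i\|\le\frac98\cdot\frac83\theta+\theta=4\theta$ and $\|\polar(B)-B\|\le\|U_i-B\|$.
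\end{proof}

\subsection{Analysis}\label{sec:analysis}
We use one standard fact \cite[Theorem II.3.1]{HNW}. Suppose that a vector field has derivatives up to order $k$ bounded by $K$, in some norm, on a set containing the solution and the stages for all step sizes up to $\dt\le1$. Then the local error of the tableau is at most $\dt^{k+1}$ times a constant that depends only on $K$ and the tableau.

Suppose that $\|X_i-\Xe(t_i)\|\le\rho/8$ and $\dt\le\rho/(8M)$. By \eqref{eq:ref}, $\BB$ then stays within $3\rho/4$ of $\Xe(t)$ during the step, so Lemma \ref{lem:split} applies to $F=\LL$. We write $g=g^{\LL}$, and we let $\kappa_0$ be the uniform bound on $|g|_\infty$ given by Lemma \ref{lem:split}(i). From now on,
\begin{equation}\label{eq:kappa}
\kappa_0\le\kappa\le(8\sqrt r\,\alpha\dt)^{-1}.
\end{equation}
This range is nonempty for small $\dt$, and no constant $C$ below depends on the choice of $\kappa$ in it.

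We begin by separating the local error into a multiplicative part and an additive part.

\begin{lemma}\label{lem:local}
Assume (A1), (A2), and \eqref{eq:kappa}. Let $X_i\ne0$ satisfy $\|X_i-\Xe(t_i)\|\le\rho/8$, and let $\dt$ be small. Let $\zeta$ solve $\dot\zeta=g(\zeta,t)$ with $\zeta(t_i)=0$. Then there are $\zeta^+\in\DD$ and $\beta_1\in\mathbb{R}$ such that
\begin{align}
|\zeta^+-\zeta(t_{i+1})|_\infty+|\beta_1|&\le C\dt^{k+1},\label{eq:loc1}\\
|\xi^+-\zeta^+|_\sigma+|\beta-1-\beta_1|\,\|X_i\|&\le C\dt\,\eps.\label{eq:loc2}
\end{align}
Moreover, $\|X_{i+1}-(X_i+\dt\LLo)\|\le C(\dt^{k+1}+\dt\,\eps)$.
\end{lemma}
\begin{proof}
Let $\zeta^{(l)}$ and $\zeta^+$ be the stages and the result of the tableau applied to $g$. Since $|g|_\infty\le\kappa_0$, these points and $\zeta(t)$ lie in $\DD$ for small $\dt$. Lemma \ref{lem:split}(i) gives $|\zeta^+-\zeta(t_{i+1})|_\infty\le C\dt^{k+1}$.

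The computed points also lie in $\DD$. Their $|\cdot|_\infty$-norms are at most $\alpha\kappa\dt\le1/(8\sqrt r)$. Their $|\cdot|_\sigma$-norms are $\BigO(\dt)$ by induction over the stages, because $|\hat f|_\sigma\le|f|_\sigma\le C$ on $\DD$.

Lemmas \ref{lem:lower} and \ref{lem:split}(iii) give $|f-g|_\sigma\le C\eps$. Since $|g_j|\le\kappa$, the projection \eqref{eq:limit} does not increase the distance to $g_j$. Therefore
\begin{equation}\label{eq:fg}
|\hat f-g|_\sigma\le C\eps\qquad\text{on }\DD .
\end{equation}
With Lemma \ref{lem:split}(ii), we obtain
\[
|\xi^{(l)}-\zeta^{(l)}|_\sigma\le C\dt\Bigl(\eps+\max_{p<l}|\xi^{(p)}-\zeta^{(p)}|_\sigma\Bigr),
\]
and likewise for the final update. Hence $|\xi^{(l)}-\zeta^{(l)}|_\sigma$ and $|\xi^+-\zeta^+|_\sigma$ are $\BigO(\dt\,\eps)$.

It remains to treat $\beta$. Let $w(\xi,t)=DY(\xi)[g(\xi,t)]$. The polynomial $Y(\xi)/\|X_i\|$ has derivatives bounded by $C$, so $w/\|X_i\|$ has derivatives up to order $k$ bounded by $C$. We append the equation $\dot\omega=w(\zeta,t)/\|X_i\|$, $\omega(t_i)=0$, whose solution is $(Y(\zeta(t))-X_i)/\|X_i\|$. The local error bound for the enlarged system gives
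\[
X_i+\dt\sum_lb_lw(\zeta^{(l)},t_i+c_l\dt)=Y(\zeta(t_{i+1}))+\BigO(\dt^{k+1}\|X_i\|).
\]
By Lemmas \ref{lem:lower} and \ref{lem:split}(iii) and the stage estimate, $E^{(l)}=w(\zeta^{(l)},t_i+c_l\dt)+\BigO(\eps)$. Using \eqref{eq:add}, we conclude that
\[
X_i+\dt\LLo-Y(\xi^+)=D_1+D_2,\qquad \|D_1\|\le C\dt^{k+1}\|X_i\|,\quad \|D_2\|\le C\dt\,\eps .
\]
Set $\beta_1=\langle D_1,Y(\xi^+)\rangle/\|Y(\xi^+)\|^2$. Since $\|Y(\xi^+)\|\ge\|X_i\|/4$, both \eqref{eq:loc1} and \eqref{eq:loc2} follow. The last claim holds because $X_{i+1}$ is the multiple of $Y(\xi^+)$ closest to $X_i+\dt\LLo$.
\end{proof}

Since $X_{i+1}$ has rank at most $r$, the last claim also gives
\[
\|X_{i+1}-\Pi_r(X_i+\dt\LLo)\|\le C(\dt^{k+1}+\dt\,\eps).
\]
This bounds the projection-retraction error, the quantity studied in \cite[Lemma 5.2]{CL}, with no condition relating $\dt$ to the singular values.

We now come to the main result. The point of the proof is that the flow preserves the multiplicative form of the errors made in earlier steps.

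\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There are positive constants $\dt_0$, $\eps_0$, and $C$, depending only on $r$, $M$, $\rho$, $T$, and the tableau, with the following property. Let $X_0=U_0Z_0^T$ and $\delta=\|\Xe(0)-X_0\|$. If $\dt\le\dt_0$, $\delta+\eps\le\eps_0$, and \eqref{eq:kappa} holds, then for all $t_i\le T$ the gr-DORK iterates satisfy
\begin{equation}\label{eq:main}
\Xe(t_i)=G_iX_iH_i+R_i,\qquad \|G_i-I\|_2+\|H_i-I\|_2\le C\dt^k,\qquad \|R_i\|\le C(\delta+\eps),
\end{equation}
for some matrices $G_i$, $H_i$, and $R_i$.
\end{theorem}
\begin{proof}
We proceed by induction from $G_0=I$, $H_0=I$, and $R_0=\Xe(0)-X_0$. Suppose that $\Xe(t_i)=GX_iH+R$ with
\begin{equation}\label{eq:hyp}
\mu\equiv\|G-I\|_2+\|H-I\|_2\le\frac{\rho}{64M},\qquad \|R\|\le\frac{\rho}{32}.
\end{equation}
Writing $X_i=G^{-1}(\Xe(t_i)-R)H^{-1}$ gives $\|X_i-\Xe(t_i)\|\le2M\mu+2\|R\|\le\rho/8$. We claim that $\Xe(t_{i+1})=G^+X_{i+1}H^++R^+$, where $\mu^+=\|G^+-I\|_2+\|H^+-I\|_2$ and $R^+$ satisfy
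\begin{equation}\label{eq:rec}
\mu^+\le(1+C_1\dt)\mu+C_1\dt^{k+1},\qquad \|R^+\|\le e^{M\dt}\bigl(\|R\|+C_1\dt\,\eps\bigr),
\end{equation}
and $C_1$ has the same dependence as $C$.

If $X_i=0$, then $\|\LL(0,t)\|\le(r+1)\eps$ by Lemma \ref{lem:lower}. In this case \eqref{eq:rec} follows from \eqref{eq:ref} and Gronwall's inequality, with $G$ and $H$ unchanged. So let $X_i\neq0$.

We absorb the accumulated error into the dynamics by setting
\[
F(Y,t)=G^{-1}\LL(GYH,t)H^{-1}.
\]
For $Y\in\BB$ we have $\|GYH-Y\|\le4M\mu\le\rho/16$, so the segment from $Y$ to $GYH$ lies in the tube. The bounds on the first two derivatives of $\LL$ then give $\|F-\LL\|_{\rm L}\le C\mu$. By linearity and Lemma \ref{lem:split}(i),
\begin{equation}\label{eq:conj}
|g^F-g|_\infty\le C\mu\qquad\text{on }\DD .
\end{equation}
If $E$ is tangent at $GYH$, then $G^{-1}EH^{-1}$ is tangent at $Y$. Lemma \ref{lem:lower} therefore gives $\|\PP_Y^\perp F(Y,t)\|\le2(r+1)\eps$ for all $Y\in\BB$ of rank at most $r$.

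Let $\zeta^*$ solve $\dot\zeta^*=g^F(\zeta^*,t)$ with $\zeta^*(t_i)=0$. It stays in $\DD$ for small $\dt$. By Lemma \ref{lem:split}(iii), the curve $\tilde Y=GY(\zeta^*)H$ satisfies $\|\dot{\tilde Y}-\LL(\tilde Y,t)\|\le C\eps$. It starts at $\Xe(t_i)-R$, so \eqref{eq:ref} and Gronwall's inequality give
\begin{equation}\label{eq:gron}
\|\Xe(t_{i+1})-GY(\zeta^*(t_{i+1}))H\|\le e^{M\dt}\bigl(\|R\|+C\dt\,\eps\bigr).
\end{equation}

Next, $g$ is Lipschitz in $|\cdot|_\infty$ by Lemma \ref{lem:split}(i). Hence \eqref{eq:conj} and \eqref{eq:loc1} imply
\[
|\zeta^*(t_{i+1})-\zeta^+|_\infty\le C(\dt\,\mu+\dt^{k+1}).
\]
By \eqref{eq:mult}, $Y(\zeta^*(t_{i+1}))=G'Y(\zeta^+)H'$ with $\|G'-I\|_2+\|H'-I\|_2\le C(\dt\,\mu+\dt^{k+1})$. By \eqref{eq:loc2} and \eqref{eq:add},
\[
X_{i+1}=(1+\beta_1)Y(\zeta^+)+\BigO(\dt\,\eps).
\]
We substitute these two relations into \eqref{eq:gron}. This proves \eqref{eq:rec} with $G^+=(1+\beta_1)^{-1}GG'$ and $H^+=H'H$.

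As long as \eqref{eq:hyp} holds, iterating \eqref{eq:rec} gives
\[
\mu_i\le(e^{C_1T}-1)\dt^k,\qquad \|R_i\|\le e^{MT}(\delta+C_1T\eps).
\]
We choose $\dt_0$ and $\eps_0$ so that these bounds imply \eqref{eq:hyp}, which closes the induction.
\end{proof}

With a fixed $\kappa\ge\kappa_0$, Theorem \ref{thm:main} and Lemma \ref{lem:stable} hold together. The modes then move by $\BigO(\kappa\dt)$ per step at no cost in the error bound, so the tradeoff described in \cite{CL} disappears under (A1) and (A2). If $\kappa_0$ is unknown, the upper limit in \eqref{eq:kappa} is a parameter-free choice. It retains stability and all the error bounds, but the continuity estimate of Lemma \ref{lem:stable} is then no longer $\BigO(\dt)$.

The consequences of \eqref{eq:main} follow by relative perturbation arguments in the manner of \cite{EI,Li}.

\begin{corollary}\label{cor:rel}
Under the hypotheses of Theorem \ref{thm:main}, $\|X_i-\Xe(t_i)\|\le C(\delta+\eps+\dt^k)$. Furthermore, with $\lambda_j=\sigma_j(\Xe(t_i))$,
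\begin{equation}\label{eq:sv}
|\sigma_j(X_i)-\lambda_j|\le C\bigl(\dt^k\lambda_j+\delta+\eps\bigr)\qquad\text{for every }j.
\end{equation}
Suppose also that $j\le r$, $\lambda_j>0$, and $\lambda_{j+1}\le(1-\gamma)\lambda_j$ with $0<\gamma\le1$. Then the sine of the largest angle between the leading $j$-dimensional left singular subspaces of $X_i$ and $\Xe(t_i)$ is at most
\[
\frac C\gamma\Bigl(\dt^k+\frac{\delta+\eps}{\lambda_j}\Bigr).
\]
The same holds for the right singular subspaces.
\end{corollary}
\begin{proof}
The first bound is immediate from \eqref{eq:main}. By the min-max principle, multiplying by $G_i$ and $H_i$ changes each singular value by a factor $1+\BigO(\dt^k)$. Adding $R_i$ changes it by at most $\|R_i\|$. This gives \eqref{eq:sv}.

For the last claim, we may assume that $d\equiv\dt^k+(\delta+\eps)/\lambda_j\le1$. Let $(A_1,\Lambda_1,B_1)$ be the leading $j$ singular triples of $\Xe(t_i)$. Let $A_2$ and $B_2$ be orthonormal bases of the complements of the leading $j$-dimensional left and right singular subspaces of $X_i$. Then $A_2^TX_i=\Lambda_2B_2^T$ with $\|\Lambda_2\|_2=\sigma_{j+1}(X_i)$, and \eqref{eq:main} gives
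\[
A_2^TG_i^{-1}A_1\Lambda_1=\Lambda_2B_2^TH_iB_1+A_2^TG_i^{-1}R_iB_1 .
\]
By \eqref{eq:sv}, $\|\Lambda_2\|_2/\lambda_j\le1-\gamma+Cd$. Multiplying on the right by $\Lambda_1^{-1}$ therefore yields
\[
\|A_2^TA_1\|_2\le(1-\gamma)\|B_2^TB_1\|_2+Cd .
\]
The transpose of \eqref{eq:main} gives the same inequality with $A$ and $B$ exchanged. Hence both sines are at most $Cd/\gamma$.
\end{proof}

Finally, we pass from continuity of the modes to their convergence. No gap between singular values is needed here, because the DO condition selects the basis.

\begin{theorem}\label{thm:modes}
Let $X=UZ^T$ solve \eqref{eq:DO} on $[0,T]$, and let $\smin=\min_t\sigma_r(X(t))>0$. Assume (A1) and (A2) with $\Xe=X$, and let $U_0=U(0)$ and $Z_0=Z(0)$. There are positive constants $d_0$ and $C$, depending only on $r$, $M$, $\rho$, $T$, and the tableau, with the following property. If
\[
d\equiv\dt^k+\eps/\smin\le d_0
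\]
and \eqref{eq:kappa} holds, then for all $t_i\le T$ we have $X(t_i)=G_iX_iH_i$ with
\[
\|G_i-I\|_2+\|H_i-I\|_2\le Cd,\qquad \|U_i-U(t_i)\|\le Cd .
\]
In particular, for $\eps=0$ the modes converge with order $k$, uniformly in $\smin$.
\end{theorem}
\begin{proof}
Suppose that $X(t_i)=GX_iH$ with $\mu\le\rho/(64M)$, where $\mu$ is as in \eqref{eq:hyp}. Then $q=r$ and $\sigma_r(X_i)\ge\smin/2$, so
\begin{equation}\label{eq:norms}
|\cdot|_\infty\le(2/\smin)\,|\cdot|_\sigma .
\end{equation}
Define $F$ as in the proof of Theorem \ref{thm:main}. Let $\xi^*$ start at $0$ and solve
\[
\dot\xi^*_j=\sigma_j^{-1}\KK_j(\xi^*)\bigl[G^{-1}\bigl(\PP_{\tilde Y}\LL(\tilde Y,t)\bigr)H^{-1}\bigr],\qquad \tilde Y=GY(\xi^*)H .
\]
The matrix in brackets is tangent at $Y(\xi^*)$ and within $2\eps$ of $F(Y(\xi^*),t)$. By Lemma \ref{lem:split}(iii), \eqref{eq:conj}, and \eqref{eq:norms}, we have $|\dot\xi^*-g(\xi^*,t)|_\infty\le C(\mu+d)$. Thus $\xi^*$ stays in $\DD$ during the step. Comparing it with the curve $\zeta$ of Lemma \ref{lem:local} gives
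\begin{equation}\label{eq:close}
|\xi^*-\zeta|_\infty\le C\dt(\mu+d),\qquad |\dot\xi^*-\dot\zeta|_\infty\le C(\mu+d).
\end{equation}
By Lemma \ref{lem:chart}(ii), $\tilde Y$ solves \eqref{eq:dlra}, so $\tilde Y=X$ by uniqueness. Lemma \ref{lem:local} and \eqref{eq:norms} give $|\xi^+-\zeta(t_{i+1})|_\infty+|\beta-1|\le C\dt\,d$. It now follows from \eqref{eq:mult} that $X(t_{i+1})=G^+X_{i+1}H^+$ with $\mu^+\le(1+C\dt)\mu+C\dt\,d$. For small $d_0$, induction gives $\mu_i\le Cd\le\rho/(64M)$ at every step.

We turn to the modes, using the skew-symmetric transport generator of Kato \cite{Kato}. For a $C^1$ curve $W$ of $m\times r$ matrices with full column rank, let
\[
K[W]=A-A^T,\qquad A=(I-WW^\dagger)\dot WW^\dagger .
\]
Any $C^1$ orthonormal basis $V$ of $\ran W$ with $V^T\dot V=0$ satisfies $\dot V=K[W]V$. Indeed, writing $V=WS$ gives $\dot V=(I-WW^\dagger)\dot WS=AV$, while $A^TV=0$.

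This applies to $U(t)$ with $W^*=GP(\xi^*)U_i$. It also applies to $\hat U=P(\zeta)U_i\hat S$ with $W=P(\zeta)U_i$, where $\hat S$ solves \eqref{eq:gauge} along $\zeta$ from $\hat S(t_i)=I$. The singular values of $W$ and $W^*$ lie in $[1/4,2]$, and their time derivatives are bounded by $C$. By \eqref{eq:close} and $\mu\le Cd$, both $W^*-W$ and $\dot W^*-\dot W$ are $\BigO(d)$. Hence $\|K[W^*]-K[W]\|_2\le Cd$. Since $K[W^*]$ is skew-symmetric,
\[
\|U(t_{i+1})-\hat U(t_{i+1})\|\le\|U(t_i)-U_i\|+C\dt\,d .
\]

The pair $(\zeta,\hat S)$ solves a system whose right-hand side has derivatives up to order $k$ bounded by $C$ for $\xi\in\DD$ and $\|S\|_2\le2$. The tableau therefore integrates it with local error $\BigO(\dt^{k+1})$. Algorithm \ref{alg:gr} is the same computation with $\hat f$ in place of $g$, and $|\hat f-g|_\infty\le Cd$ by \eqref{eq:fg} and \eqref{eq:norms}. Comparing the stages in turn, as in Lemma \ref{lem:local}, we obtain
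\[
\|P(\xi^+)U_iS^+-\hat U(t_{i+1})\|\le C\dt\,d .
\]
Taking the polar factor at most doubles this distance, because $\hat U$ has orthonormal columns. Thus $\|U_{i+1}-U(t_{i+1})\|\le\|U_i-U(t_i)\|+C\dt\,d$, and summing over the steps completes the proof.
\end{proof}

The coefficients inherit a multiplicative bound, since $Z(t_i)=H_i^TZ_i\,(U_i^TG_i^TU(t_i))$ and both outer factors are $I+\BigO(d)$.

We also remark that the classical order survives without (A2), if the constants and $\kappa_0$ are allowed to depend on the problem and on $\smin$. Assume only (A1) with $\Xe=X$, and consider $\PP_{\Pi_rY}\LL(\Pi_rY,t)$ on the tube of radius $\min(\rho/2,\smin/4)$, where $\Pi_r$ is smooth. This field satisfies (A1) with a larger $M$, and (A2) with $\eps=0$. It has the same DO solution and the same gr-DORK iterates as $\LL$. Theorem \ref{thm:modes} then gives order $k$ for both $U_i$ and $Z_i$.

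\section{Illustration}\label{sec:examples}

The examples below have $m=n=3$ and $r=2$, and they can be checked by hand. We write $e_1,e_2,e_3$ for the coordinate vectors.

\subsection{One Euler step}
Let $\LL(Y)=AY+YA^T$ with $A=e_2e_1^T$, and let $X_0=\diag(1,\sigma,0)$ with $0<\sigma<1$. The leading $2\times2$ blocks of the exact solution and of the Euler update are
\[
\begin{bmatrix}1&\dt\\ \dt&\sigma+\dt^2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&\dt\\ \dt&\sigma\end{bmatrix}.
\]
Their determinants are $\sigma$ and $\sigma-\dt^2$, so the Euler update loses a singular value $\sigma\ll\dt^2$. It already has rank at most two, and truncation leaves it unchanged.

In graded coordinates, $f_1(0)=(e_2,e_2)$ and $f_2(0)=0$. For $\kappa\ge\sqrt2$, the first-order gr-DORK step gives $Y(\xi^+)=\Xf(\dt)$ and
\[
\beta=1-\dt^2(\sigma+\dt^2)/\|\Xf(\dt)\|^2 .
\]
Both singular values have relative error at most $\dt^2(\sigma+\dt^2)$.

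\subsection{Additive updates of any order}
Raising the order of an additive update does not repair this loss. Let $\LL(Y)=DY+YD$ with $D=\diag(\frac12,-\frac12,0)$, and let $T=1$. For $0<\sigma\le1$, consider the initial values
\[
X_0^{a}=\begin{bmatrix}1&1&0\\1&1+\sigma&0\\0&0&0\end{bmatrix},\qquad
X_0^{b}=\begin{bmatrix}1&1&0\\1&1&0\\0&0&\sigma\end{bmatrix}.
\]
In both cases (A1) and (A2) hold with $\eps=\delta=0$, uniformly in $\sigma$. Theorems \ref{thm:main} and \ref{thm:modes} therefore show that gr-DORK computes both singular values to relative accuracy $\BigO(\dt^k)$, and the modes to accuracy $\BigO(\dt^k)$, uniformly in $\sigma$. By contrast, an explicit Runge-Kutta method acts as $p(\dt\LL)$ for a nonconstant polynomial $p$ with $p(0)=1$.

\begin{proposition}\label{prop:lower}
For every such $p$ and every sufficiently small fixed $\dt=1/N$, the following hold.
\begin{enumerate}
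\item[(a)] If $\Xf(0)=X_0^a$ and $X_N=p(\dt\LL)^NX_0^a$, then $\sigma_2(X_N)/\sigma_2(\Xf(1))\to\infty$ as $\sigma\to0$.
\item[(b)] If $\Xf(0)=X_0^b$ and $X_1=\Pi_2(p(\dt\LL)X_0^b)$, then for all small $\sigma$ the vector $e_3$ lies in $\ran\Xf(t)$ for every $t$ but is orthogonal to $\ran X_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The polynomial $p(z)p(-z)$ is nonconstant and equals $1$ at $z=0$. Hence $c=p(\dt)p(-\dt)$ is positive and different from $1$ for small $\dt>0$. On the leading block, $\LL$ multiplies the diagonal entries by $1$ and $-1$ and the off-diagonal entries by $0$.

In (a), the leading block of $\Xf(1)$ has determinant $\sigma$ and an entry equal to $1$, so $\sigma_2(\Xf(1))\le\sigma$. The block of $X_N$ has determinant $(1+\sigma)c^N-1\to c^N-1\ne0$, so $\sigma_2(X_N)$ has a positive limit.

In (b), the leading block of $p(\dt\LL)X_0^b$ is independent of $\sigma$ and has determinant $c-1\neq0$. The only other nonzero entry is $\sigma$ in position $(3,3)$, and $\Pi_2$ discards it for small $\sigma$. The exact solution retains this entry.
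\end{proof}

In (a), the iterates and stages are supported in the leading block. For small $\dt$, this block is invertible for all but finitely many $\sigma$, so there is nothing to project or truncate. The so-DORK and gd-DORK schemes \cite{CL}, projected Runge-Kutta methods \cite{KV}, and the explicit Runge-Kutta schemes of \cite{NR,ZH,Z2} then all reduce to an iteration of the form in (a). None of them can satisfy \eqref{eq:main} or \eqref{eq:sv}. Part (b) shows that the exact projection, which retractions are designed to approximate, has neither mode continuity nor mode convergence uniformly in $\sigma$.

The term $\eps$ in \eqref{eq:main} cannot be removed for the full-rank solution. For $\LL\equiv\eps e_3e_3^T$ and $\Xf(0)=\diag(1,1,0)$, every matrix of rank at most two is at distance at least $\eps t$ from $\Xf(t)$ while $\eps t\le1$.

\section{Conclusion}\label{sec:conc}

For smooth, nearly tangent dynamics, we have shown that the time-discretization error of a low-rank scheme can be made multiplicative at any order. The gr-DORK schemes resolve every singular value above the level $\delta+\eps$ in a relative sense, with a time step that does not depend on that singular value. They are stable in the sense of \cite{CL}, and with a fixed speed limit their modes are Lipschitz in time. From exact initial factors, the modes converge with order $k$ up to the term $\eps/\smin$, provided that this term is small.

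The results have limits. The schemes are explicit, and $M$ includes the Lipschitz constant of $\LL$, so stiff problems are not covered uniformly. The constants depend on $r$, and in our proof $r$ also enters the exponent $C_1$ in \eqref{eq:rec}. We have not analyzed rounding errors or run numerical experiments. Natural next steps are to sharpen the dependence on the rank, to combine the graded coordinates with exponential or implicit steps, and to couple them with the rank adaptation of \cite{CL}.

\end{document}
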